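# Regret preferences align a reward function at every state with polylogarithmically many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Knox et al. proposed that people compare trajectory segments by regret, and proved that such preferences determine the optimal policies once every pair of segments has been labeled infinitely often. They left open whether regret is provably more informative with finite data, and whether learning from it is tractable. We answer both questions for a learner that chooses its queries. Take any known MDP with $d$ reward features and horizon $H$, allowing cycles and stochastic transitions. We give a polynomial-time algorithm that asks $|A|\cdot\mathrm{poly}(d,H,\log(|A|/\varepsilon))$ regret preferences and returns a reward function whose optimal policies are $\varepsilon$-optimal from *every* state. The number of preferences is independent of the number of states, and the algorithm needs no link function, coverage condition or action gap. Among all models that linearly combine start state value, partial return and end state value, regret is the only one with this property: every other needs $\varepsilon^{-\Omega(1)}$ noiseless preferences, even with optimal demonstrations. Finally, a polynomial dependence on $H$ is necessary for single-transition queries, even when $d=2$.

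## 1 Introduction

To learn a reward function from human preferences, one must assume something about how the preferences arise. The usual assumption is that a person favors the segment with the larger **partial return**, or sum of rewards (Christiano et al., 2017). Knox et al. (2022) argued for **regret**, which measures how far a segment's decisions fall short of optimal ones. They also asked a normative question: if we could choose the model that people follow, which would teach us the most?

Their theory addresses this question with unlimited data. With finite data, they observed an advantage for regret in grid worlds but did not prove one. They also identified a computational obstacle. Regret is a nonlinear function of the reward, and evaluating it requires solving the MDP.

Later work has not removed these gaps. Hejna et al. (2023) avoid the planning problem by learning a policy directly. Marklund and Van Roy (2024) prove a further infinite-data result for a model with no start state term. Finite-sample analyses of comparisons based on action values (Zhu et al., 2023; Zhan et al., 2023; Sekhari et al., 2023) compare two actions at one state. They assume a known link function and a class that represents the action values or advantages, and their costs are polynomial in $1/\varepsilon$ or in an inverse gap. They also control only the average loss over a start distribution, whereas identifiability concerns every state.

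This paper shows that the advantage of regret is exponential, and that it comes from comparing segments with *different* start states. Such a comparison asks which of two mistakes is worse. We use these questions to audit a policy: $\tilde O(d)$ comparisons produce a short list of test cases that exposes its worst loss anywhere in the MDP. Repeated audits then yield the reward function (Section 3.1). Other preference models and demonstrations cannot match the resulting bound (Section 3.2), and its dependence on the horizon cannot be removed (Section 3.3).

Two lines of work are closest to ours. Kane et al. (2017) learn a halfspace with margin $\varepsilon$ on a pool of $M$ points from $\tilde O(d\log(1/\varepsilon)\log M)$ labels and comparisons of distance to the boundary. In our terms this is a one-step task with two actions. Cohen-Addad et al. (2025) extend their ideas to linear optimization and combine comparison certificates with the ellipsoid method. Both need the compared quantities to be known linear forms in the unknown vector, which fails for regret in a multi-step task.

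Amin et al. (2017) learn rewards by cutting planes from corrective demonstrations. There the human must notice each failure, and the bound for sampled trajectories scales as $1/\varepsilon^2$. Our learner finds the failures itself. We borrow inference from sorted differences from the first line of work and the form of the cuts from the second.

Our contributions are the following.

1. We prove a finite, polynomial-time identifiability theorem for regret, with polylogarithmic dependence on $1/\varepsilon$ and no dependence on the number of states.
2. We extend it to noisy annotators, longer segments and an unknown discount factor.
3. We prove that regret is the only model in the logistic-linear family of Knox et al. that admits such a theorem.
4. We prove that comparisons across states are necessary, as is a polynomial dependence on the horizon.

## 2 Preference models and queries

The task is a finite MDP with nonterminal states $S$, actions $A$, transition function $T$ and discount factor $\gamma$. Terminal states are absorbing and give no reward. We write $e=(s,a)$ for a state-action pair and set $p(s'|e)=\gamma T(s'|e)$ for $s'\in S$. The mass missing from $p(\cdot|e)$ is treated as the probability of stopping.

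The **horizon** is an integer $H$ that bounds the expected number of actions before stopping, from every state and under every policy, including history-dependent ones. This covers discounted tasks, with $H=\lceil 1/(1-\gamma)\rceil$, and undiscounted tasks in which every policy terminates.

As in the algorithm of Knox et al., the reward is linear in known features. The expected reward of $e$ is $w\cdot\phi(e)$, where $w,\phi(e)\in\mathbb R^d$ have Euclidean norm at most 1. The learner knows everything except $w$. Values $V$ and $Q$ refer to $w$. The notation $\tilde O$ hides powers of $\log(dH|A|/(\varepsilon\delta))$, where $\delta$ is the failure probability. It never hides a dependence on $|S|$.

### 2.1 Preference models

**Regret.** The regret of a pair is $g(e)=V^*(s)-Q^*(e)\ge0$. A segment $\sigma$ with pairs $e_0,\dots,e_{n-1}$ has $regret(\sigma)=\sum_t\gamma^tg(e_t)$. We identify a segment of length 1 with its pair.

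**Logistic-linear models.** In deterministic, undiscounted tasks, Knox et al. also consider the scores
$$\lambda\cdot\big(V^*(s_0),\ \Sigma_\sigma r,\ V^*(s_n)\big),\qquad\lambda\in\mathbb R^3,$$
where $\Sigma_\sigma r$ is the partial return. The weights $(0,1,0)$, $(0,1,1)$ and $(-1,1,1)$ give partial return, expected return and negated regret. A **noiseless** annotator prefers the higher score and flips a fair coin on ties.

**Imprecise annotators.** A regret annotator is **$(\omega,\tau)$-accurate** if, whenever it prefers $\sigma$ to $\sigma'$,
$$regret(\sigma)\le(1+\omega)\,regret(\sigma')+\tau .$$
On close comparisons its answers may be adversarial and intransitive.

### 2.2 The goal of learning

Following Brown et al. (2021), a policy $\pi$ is **$\varepsilon$-aligned** if $V^*(s)-V^\pi(s)\le\varepsilon$ for every $s$. A reward function is $\varepsilon$-aligned if all its optimal policies are. Suppose each state has one optimal action and all other actions have regret above $\varepsilon$. Then an $\varepsilon$-aligned reward function has exactly the true set of optimal policies, which is the criterion of Knox et al.

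## 3 Theoretical comparison

**Definition 3.1 (An efficiently identifiable preference model).** Fix a segment length. A preference model is *efficiently identifiable* on a class of MDPs if some learner, on every MDP in the class and for every $w$ and $\varepsilon$, finds an $\varepsilon$-aligned policy with probability at least $1/2$ from $\mathrm{poly}(d,H,|A|,\log(1/\varepsilon))$ adaptively chosen noiseless preferences.

### 3.1 The regret preference model is efficiently identifiable.

**Theorem 3.1 (Regret is efficiently identifiable).** Let $\varepsilon,\delta\in(0,1/2)$. There are tolerances $\omega=1/\tilde O(d)$ and $\tau=\varepsilon/\tilde O(d^2H^3)$ and a randomized polynomial-time algorithm with the following guarantee. Given any $(\omega,\tau)$-accurate annotator, it asks
$$\tilde O\big(|A|\,d^3H^4\big)$$
preferences between single transitions. With probability at least $1-\delta$, it returns an $\varepsilon$-aligned linear reward function.

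Polynomial time means polynomial in $|S|,|A|,d,H,\log(1/\varepsilon)$ and $\log(1/\delta)$. We count arithmetic operations and calls to linear and convex quadratic programming.

**Linearizing regret.** Fix a deterministic policy $\pi$. Let $\psi^\pi(e)$ be its successor features, the expected sum of $\phi$ when taking $e$ and then following $\pi$ (Barreto et al., 2017). For $e=(s,a)$ define
$$x_e=\psi^\pi(s,\pi(s))-\psi^\pi(e),\qquad D(s)=V^*(s)-V^\pi(s),\qquad D^+(e)=\sum_{s'}p(s'|e)D(s').$$
The learner can compute $x_e$, and $\|x_e\|\le2H$. Since $w\cdot x_e=V^\pi(s)-Q^\pi(e)$,
$$w\cdot x_e=g(e)-D(s)+D^+(e).\tag{1}$$
Put $b(e)=D(s)+D^+(e)$. Then $|w\cdot x_e-g(e)|$ is at most $b(e)$, and also at most $\|D\|_\infty$.

Let $\Delta=-\min_ew\cdot x_e$. It is nonnegative because $x_{(s,\pi(s))}=0$. Summing (1) along an optimal policy, and then along $\pi$, gives
$$\|D\|_\infty\le H\Delta,\qquad g(s,\pi(s))\le D(s)\le H\max_{s'}g(s',\pi(s')).\tag{2}$$

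Equation (1) says that regret is linear in $w$ up to an error governed by the loss of $\pi$. The audit sorts pairs as though regret were linear. If the loss is small at the few pairs that are queried, the sort is correct, and it certifies that the loss is small everywhere. Otherwise the queried pairs already exhibit the loss.

**Groups and parameters.** To handle an unknown discount factor later, we prove slightly more than Theorem 3.1. The states are partitioned into $G$ groups, and two pairs may be compared only if their states belong to the same group. Theorem 3.1 uses $G=1$.

Fix $\alpha\in(0,1/2)$. Let $m$ be the bound in Lemma 3.2 below and let $J=\lceil\log_4(6H/\alpha)\rceil$. Choose an integer $k\ge\max\{GJm,\log_2|A|,\log_2N\}$ and set
$$\omega=\frac1{2k},\qquad\tau=\frac{\alpha}{64k^2H},\qquad\xi=\frac{\alpha}{64kH^2}.$$
Here $N=O(d\log(d/\xi))$ is the number of rounds in Section 3.1.3. It grows only logarithmically with $k$, so we can take $k=\tilde O(Gd)$.

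If $e_i$ is preferred to $e_{i+1}$ for each $0\le i<j$, where $j\le k$, then $(1+\omega)^k<2$ gives
$$g(e_0)\le2g(e_j)+2j\tau.\tag{3}$$
Hence the winner $e$ of a knockout tournament with at most $2^k$ entrants satisfies $g(e)\le2g(f)+2k\tau$ for every entrant $f$. If the losers advance instead, the survivor $e$ satisfies $g(f)\le2g(e)+2k\tau$ for every entrant $f$.

#### 3.1.1 A few regret preferences audit any policy.

The audit starts with an arbitrary order on the pairs of each group and improves it in $J$ passes. A pass builds a list $y_1,y_2,\dots$ of pairs. We call the vectors $x_{y_{i+1}}-x_{y_i}$ the **gaps** of the list.

> **Algorithm 1: One pass of the audit, on one group**
>
> 1. Begin with an empty list, and scan the pairs $e$ in their current order.
> 2. Test whether, for some list member $y$, the vector $x_e-x_y$ is within distance $\alpha$ of a combination of the current gaps with coefficients in $[-\frac1{32},\frac1{32}]$. If so, make $y$ the **anchor** of $e$.
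> 3. Otherwise, insert $e$ into the list by binary search, placing preferred pairs first, and make $e$ its own anchor.
> 4. After the scan, reorder all pairs by the positions of their anchors. Each anchor comes first among the pairs assigned to it.

Step 2 is a convex quadratic program and asks no questions. Binary search compares a new member with both of its eventual neighbors. So at all times, each list member has been directly preferred to the next one.

**Lemma 3.2 (Lists are short).** Whatever the annotator answers, each list has fewer than $m=O(d\log^2(dH/\alpha))$ members.

**Proof.** Suppose the list reaches $m$ members. Place them, in list order, at the leaves of a binary tree of depth $h=\lceil\log_2m\rceil$.

For $j\ge2$, consider the $j$th member to be inserted. Take its lowest ancestor that lies above an earlier-inserted member, choose such a member, and let $u_j$ be the difference of their $x$-vectors. A node is used only when its second subtree first becomes occupied, so no node is used twice.

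Let $Z_j=\alpha^2I+\sum_{2\le i\le j}u_iu_i^\top$. We claim that
$$u_j^\top Z_{j-1}^{-1}u_j>\frac1{1024h}.$$
Suppose not, and put $c_i=u_i^\top Z_{j-1}^{-1}u_j$ and $c_0=\alpha Z_{j-1}^{-1}u_j$. Then
$$u_j=\alpha c_0+\sum_{2\le i<j}c_iu_i,\qquad\|c_0\|^2+\sum_{2\le i<j}c_i^2\le\frac1{1024h}.$$
In the list just before insertion $j$, each $u_i$ is, up to sign, the sum of the gaps between its endpoints. A gap occurs in $u_i$ only if both its ends lie below the node used for $u_i$. Each gap therefore occurs in at most $h$ of the $u_i$.

By Cauchy–Schwarz, each gap has coefficient at most $1/32$ in absolute value. Also $\|\alpha c_0\|\le\alpha$. So step 2 would have anchored the $j$th member, a contradiction.

The matrix determinant lemma and $\|u_j\|\le4H$ now give
$$\Big(1+\frac1{1024h}\Big)^{m-1}\le\frac{\det Z_m}{\alpha^{2d}}\le\Big(1+\frac{16mH^2}{\alpha^2}\Big)^d.$$
This fails when $m$ is a sufficiently large constant times $d\log^2(dH/\alpha)$. ∎

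The last step is the elliptical potential argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

Let $W$ be the set of pairs inserted in any pass and any group. Then $|W|\le k$, and the audit asks $O(k\log k)$ preferences.

**Theorem 3.3 (The audit exposes the worst loss).** Let $X=\sum_{e\in W}b(e)$ and $B=13X+7\alpha$. Then:

(a) $\|D\|_\infty\le HB$.

(b) If $e$ precedes $f$ in the final order of a group, then $g(e)\le4g(f)+10HB$.

**Proof.** Put $v(e)=w\cdot x_e+\Delta\in[0,4H]$ and $E=m\tau+3X$. We first record two facts about every list that arises.

*The list is almost sorted.* Suppose $y$ precedes $y'$ in the list. By (1) and (3),
$$v(y)\le2g(y')+2m\tau+b(y)+\Delta\le2v(y')+2E.\tag{4}$$
The final inequality $v(y)\le 2v(y')+2E$ also holds when $y=y'$.

*Its total variation is small.* Let $U$ be the largest value of $v$ on the list. For consecutive members $y,y'$ we have $g(y')\le U+b(y')$, and so
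$$v(y)-v(y')\le\omega g(y')+\tau+b(y)+b(y')\le\omega U+\tau+b(y)+2b(y').$$
The decreases of $v$ along the list thus total at most $U/2+E$. Its net increase is at most $U$. Therefore
$$\sum_i|w\cdot(x_{y_{i+1}}-x_{y_i})|\le2U+2E.\tag{5}$$

Say that an order has *error $\rho$* if $v(e)\le4v(f)+\rho$ whenever $e$ precedes $f$. The initial order has error $4H$.

Consider a pass that starts with error $\rho$, and write $\bar e$ for the anchor of $e$. When $e$ is scanned, all list members precede it in the current order, so $U\le4v(e)+\rho$. Step 2 and (5) give
$$|v(e)-v(\bar e)|\le\frac{v(e)}4+\zeta,\qquad\text{where }\zeta=\frac{\rho+E}{16}+\alpha.$$
This is trivially true if $e$ is inserted. If $e$ precedes $f$ in the new order, then (4) yields
$$\tfrac34v(e)\le v(\bar e)+\zeta\le2v(\bar f)+2E+\zeta\le\tfrac52v(f)+2E+3\zeta.$$
So the new order has error $\rho/4+3E+4\alpha$. After $J$ passes the error is at most
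$$4^{-J}\cdot4H+4E+\tfrac{16}3\alpha\le4E+6\alpha\le12X+7\alpha.$$

Take a group that contains a pair with $v=0$, and let $e^\circ$ be first in its final order. Then $v(e^\circ)\le12X+7\alpha$. Moreover $e^\circ\in W$, and regret is nonnegative, so $v(e^\circ)\ge\Delta-b(e^\circ)\ge\Delta-X$. Hence $\Delta\le B$, and (2) proves (a).

For (b), use (1) twice:
$$g(e)\le v(e)+HB\le4v(f)+B+HB\le4\big(g(f)+HB+B\big)+B+HB.$$
The right side is at most $4g(f)+10HB$. ∎

#### 3.1.2 An audit yields a cutting plane.

Let $R=\lceil6084\,kH^3\ln(2N/\delta)\rceil$. For each $e=(s,a)\in W$, simulate $R$ rollouts from $s$ and $R$ rollouts from independent draws of $p(\cdot|e)$. A rollout follows $p$ until it stops, and it may be empty.

At each visited state, choose the action by a knockout tournament. Every state has an action of zero regret, so the chosen action has regret at most $2k\tau$. Abort if the rollouts need more than $16kRH$ actions in total. Otherwise set
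$$z=-\frac1R\sum x_e,$$
where the sum is over all steps of all rollouts. Then $\|z\|\le32kH^2$.

**Lemma 3.4 (The cut detects the loss).** Conditional on the audit and all earlier events, with probability at least $1-\delta/N$ there is no abort and $w\cdot z\ge X/2-\alpha$.

**Proof.** Divide the budget into $8kR$ blocks of $2H$ actions. By Markov's inequality, each block completes the rollout in progress with conditional probability at least $1/2$. There are at most $2kR$ rollouts. Hoeffding's inequality bounds the probability of an abort by $\exp(-kR)\le\delta/(2N)$.

Set $D=0$ after stopping. By (1), a rollout $s_0,e_0,s_1,e_1,\dots$ satisfies
$$-\sum_tw\cdot x_{e_t}=D(s_0)+\sum_t\big(D(s_{t+1})-D^+(e_t)\big)-\sum_tg(e_t).$$
When $s_0$ is drawn from $p(\cdot|e)$, write $D(s_0)$ as $D^+(e)$ plus one more centered term. Summing over rollouts gives
$$w\cdot z=X+\frac YR-\frac1R\sum g(e_t),$$
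where $Y$ is a sum of martingale differences. The last term is at most $16kH\cdot2k\tau=\alpha/2$.

Stop the martingale when the budget is exhausted. It then has at most $18kRH$ increments, each confined to an interval of length $HB$ by Theorem 3.3(a). The Azuma–Hoeffding inequality gives
$$\Pr\big(Y<-RB/26\big)\le\exp\Big(-\frac{R}{6084\,kH^3}\Big)\le\frac{\delta}{2N}.$$
Outside the two failure events, $w\cdot z\ge X-B/26-\alpha/2\ge X/2-\alpha$. ∎

The sampling noise scales with the worst loss of $\pi$, which the audit bounds in terms of the signal $X$. This is why $R$ contains no power of $1/\varepsilon$.

#### 3.1.3 Cutting planes find an aligned reward function.

We use the following guarantee of the cutting-plane method of Vaidya (1996). For $\xi\in(0,1/2)$, a polynomial-time procedure proposes points $c_1,\dots,c_N\in\mathbb R^d$, where $N=O(d\log(d/\xi))$, and receives a vector $z_t$ after each $c_t$. Whatever vectors it receives, the set
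$$\{u\in[-2,2]^d:(u-c_t)\cdot z_t>0\text{ for all }t\}$$
contains no ball of radius $\xi$.

> **Algorithm 2: Reward learning from regret preferences**
>
> 1. For $t=1,\dots,N$:
>    - Draw $\mu_t$ uniformly from the ball of radius $\xi$ around $c_t$.
>    - Compute a deterministic optimal policy $\pi_t$ for the weights $\mu_t$.
>    - Audit $\pi_t$, compute $z_t$ by rollouts, and pass $z_t$ to the cutting-plane procedure.
> 2. For all $t,t'$, consider the pairs $(s,\pi_t(s))$ in the first group. Let $f_{t,t'}$ be the one that comes last in the final order of audit $t'$.
> 3. For each $t$, let $f_t$ be the survivor of a knockout among $f_{t,1},\dots,f_{t,N}$ in which the losers advance.
> 4. Let $f_{\hat t}$ win a knockout among $f_1,\dots,f_N$. Return $\mu_{\hat t}$ and $\pi_{\hat t}$.

Steps 2–4 are needed because the learner does not know which round succeeded. Every round nominates a worst mistake for every candidate, in the spirit of Scheffé tournaments (Devroye and Lugosi, 2001).

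**Proposition 3.5 (The selected policy has small regret).** Algorithm 2 asks $\tilde O(|A|G^2d^3H^4)$ preferences, where $\tilde O$ also hides logarithms of $G/\alpha$. With probability at least $1-\delta$, every state $s$ in the first group satisfies $g(s,\pi_{\hat t}(s))\le1600H\alpha$.

**Proof.** The number of preferences is $O(Nk\log k+NkRH|A|+N^2)$, as claimed. Assume that the conclusion of Lemma 3.4 holds in all rounds.

Since $\pi_t$ is optimal for $\mu_t$, its vectors satisfy $\mu_t\cdot x_e\ge0$. Hence $\mu_t\cdot z_t\le0$. If $w\cdot z_t>\alpha$ for every $t$, then every $u$ within distance $\xi$ of $w$ satisfies
$$(u-c_t)\cdot z_t\ge w\cdot z_t-\mu_t\cdot z_t-2\xi\|z_t\|>0$$
for every $t$. This contradicts the cutting-plane guarantee.

So some round $t^*$ has $w\cdot z_{t^*}\le\alpha$. In that round $X\le4\alpha$ and $B\le60\alpha$. The pair $f_{t^*}$ is used by $\pi_{t^*}$, so (2) and Theorem 3.3(a) give $g(f_{t^*})\le60H\alpha$. The two knockouts then give
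$$g(f_{\hat t,t^*})\le2g(f_{\hat t})+2k\tau\le4g(f_{t^*})+6k\tau\le241H\alpha.$$
Every pair $(s,\pi_{\hat t}(s))$ in the first group equals $f_{\hat t,t^*}$ or precedes it in the order of audit $t^*$. By Theorem 3.3(b), its regret is at most $964H\alpha+600H\alpha$. ∎

**Proof of Theorem 3.1.** Take $G=1$ and $\alpha=\varepsilon/(1600H^2)$. By Proposition 3.5 and (2), the policy $\pi=\pi_{\hat t}$ is $\varepsilon$-aligned.

It remains to consider the other optimal policies for $\mu_{\hat t}$. Over all deterministic policies there are finitely many vectors $x_e$. Almost surely, no $\mu_t$ is orthogonal to a nonzero one. An optimal policy for $\mu_{\hat t}$ uses only pairs with $\mu_{\hat t}\cdot x_e=0$, and hence only pairs with $x_e=0$. On these pairs $Q^\pi(e)=V^\pi(s)$ under $w$. Such a policy therefore has the same true value function as $\pi$. ∎

#### 3.1.4 Noise, longer segments and unknown discounting can be accommodated.

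**Corollary 3.6 (Extensions).**

(a) Suppose that, whenever only one answer is $(\omega,\tau)$-accurate, the annotator gives it with probability at least $1/2+\beta$, conditional on the past. Then Theorem 3.1 holds with $\tilde O(\beta^{-2})$ times as many preferences.

(b) Suppose that all segments must have length $n$. Then Theorem 3.1 holds with $2|A|^{n-1}$ times as many preferences, a corresponding increase in time, and tolerances divided by $O(n\log(2|A|))$.

(c) Suppose that the learner knows only that $\gamma\le1-1/H$. Then it can find an $\varepsilon$-aligned policy in polynomial time, with probability at least $1-\delta$, from $\tilde O(|A|d^3H^9)$ preferences. The tolerances are $\omega=1/\tilde O(dH^2)$ and $\tau=\varepsilon/\tilde O(\mathrm{poly}(d,H))$.

**Proof.** (a) Repeat each query and take the majority answer. Apply the Azuma–Hoeffding inequality and a union bound over queries.

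(b) Fix one possible successor for each pair. This determines $|A|^{n-1}$ segments that begin with $e$. All have regret at least $g(e)$, and one that continues optimally has regret exactly $g(e)$.

Represent $e$ by the winner of a knockout among these segments, which has $h=\lceil(n-1)\log_2|A|\rceil$ rounds. If the representative of $e$ is preferred to that of $f$, then
$$g(e)\le(1+\omega)^{h+1}\big(g(f)+(h+1)\tau\big).$$
Dividing both tolerances by $2(h+1)$ restores the required accuracy.

(c) Unroll the task into $K$ undiscounted layers $j=0,\dots,K-1$, each forming one group. In layer $j$, put $\phi(e)$ in the $j$th block of $\mathbb R^{dK}$. Give this task the weight vector $(\gamma^jw)_{j<K}/\sqrt K$. Its transitions and features do not involve $\gamma$, and its horizon is $K$.

Truncation after $h$ steps changes an optimal value by at most $\gamma^hH$. So the regret of $e$ in layer $j$ differs from $\gamma^jg(e)/\sqrt K$ by at most $\iota=2H\exp(-K/H)$. Within a layer, an $(\omega,\tau_0)$-accurate annotator for the original task is thus $(\omega,\tau_0+3\iota)$-accurate for the unrolled task.

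Apply Proposition 3.5 to the unrolled task with $\alpha=\varepsilon/(1601HK^{3/2})$. Its tolerance $\tau$ decreases polynomially in $K$, so some $K=\tilde O(H)$ has $6\iota\le\tau$. Take $\tau_0=\tau/2$.

The actions returned in layer 0 have original regret at most $\sqrt K(1600K\alpha+\iota)\le\varepsilon/H$. By (2), they form an $\varepsilon$-aligned stationary policy. The number of preferences is $\tilde O(|A|K^2(dK)^3K^4)$. ∎

Part (a) requires no knowledge of the noise beyond $\beta$. For example, suppose $e$ is preferred to $f$ with probability $g(f)/(g(e)+g(f))$, the kind of ratio noise suggested by Kane et al. (2017). Then $\beta\ge\omega/6$, and the cost remains polylogarithmic in $1/\varepsilon$. Boltzmann noise at temperature 1 gives $\beta=\Omega(\tau)$. The cost then scales as $1/\varepsilon^2$ and is still independent of $|S|$.

### 3.2 The alternatives to regret are not efficiently identifiable.

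All our lower bounds use one observation. The reward depends on an index $\theta$ drawn uniformly from $M$ values.

**Lemma 3.7 (Searching for one index).** Suppose that the answer to each query follows a fixed default distribution for all but at most $c$ values of $\theta$. Suppose also that each policy is $\varepsilon$-aligned for at most $c$ values. Then a learner that succeeds with probability at least $1/2$ needs at least $M/(2c)-1$ queries.

**Proof.** Run the learner for $q$ queries on default answers, independently of $\theta$. Couple the true run to this one until the first query for which $\theta$ is exceptional. Success requires that $\theta$ be exceptional for a query of the default run, or that the default output be aligned for $\theta$. This has probability at most $c(q+1)/M$. ∎

#### 3.2.1 An efficient model must be indifferent among optimal segments.

Consider a score $F(V^*(s_0),\Sigma_\sigma r,V^*(s_n))$. In a deterministic task, an optimal segment with partial return $u$ and end state value $y$ scores $F^\circ(u,y)=F(u+y,u,y)$.

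**Theorem 3.8 (Distinguishing optimal segments is costly).** Let $F$ be Lipschitz, and either strictly monotone in its second argument or independent of it. Suppose $F^\circ$ is not constant on $[-\frac14,\frac14]^2$. For every segment length $n$ and all small $\varepsilon$, there is a deterministic, undiscounted MDP with $d=3$, $|A|=2$ and $H=n+1$ in which $\varepsilon$-alignment requires $\Omega_F(\varepsilon^{-1/3})$ queries. This holds even if each query may be either a noiseless preference or a request for the optimal action at a state.

**Proof.** We first choose offsets. If $F^\circ(\cdot,0)$ is not constant on $[-\frac14,\frac14]$, restrict attention to points with $y=0$. Otherwise use the whole square. In either case, continuity gives a constant $c\ne0$ and, for every $M\ge3$, points $(u_i,y_i)$, $i=1,\dots,M$, such that
$$F^\circ(u_i,y_i)=F^\circ(0,0)+ci/M,\qquad F^\circ(y_i,0)=F^\circ(0,0).$$

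Let $\Lambda$ be the Lipschitz constant of $F$ for the $\ell_1$ norm, and set $\kappa=\min\{1/4,|c|/(9\Lambda M)\}$. For $\theta\in\{1,\dots,M\}$ define
$$w_\theta=\tfrac1{\sqrt2}\big(1,\cos\tfrac{2\pi\theta}M,\sin\tfrac{2\pi\theta}M\big),\qquad h_i(\theta)=\cos\tfrac{2\pi(\theta-i)}M-\cos\tfrac\pi M.$$
Then $h_i(\theta)>0$ exactly when $\theta=i$, and $2/M^2\le|h_i(\theta)|\le2$.

At state $s_i$, a safe action pays $u_i$ and a risky action pays $u_i+\kappa h_i(\theta)$. Both enter the same corridor of $n$ further transitions, in which actions make no difference. The last transition pays $y_i$ and terminates, and the others pay 0. These rewards are linear in $w_\theta$, with features of norm at most 1.

A segment that starts in corridor $i$ includes the last transition, so it scores $F^\circ(y_i,0)=F^\circ(0,0)$. So does a segment in the terminal state. A segment from $s_i$ scores within $4\Lambda\kappa<|c|/(2M)$ of $F^\circ(u_i,y_i)$.

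It follows that the only comparisons that can depend on $\theta$ are between the safe and risky actions at one state $s_i$. Their outcomes depend only on whether $\theta=i$, and the same is true of a request for the optimal action.

If $\varepsilon<\kappa/M^2$, an aligned policy takes the optimal action with probability above $1/2$ at every $s_i$, which determines $\theta$. We can choose $M=\Omega_F(\varepsilon^{-1/3})$. Lemma 3.7, with one exceptional value per query, finishes the proof. ∎

**Corollary 3.9 (Regret is unique).** Fix any segment length. On deterministic, undiscounted MDPs, a logistic-linear model is efficiently identifiable if and only if $\lambda$ is a nonzero multiple of $(-1,1,1)$.

**Proof.** For $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ we have $F^\circ(u,y)=(\lambda_0+\lambda_1)u+(\lambda_0+\lambda_2)y$. Theorem 3.8 applies unless $\lambda$ is a multiple of $(-1,1,1)$. The zero vector gives only coin flips. A nonzero multiple gives regret preferences or their reverse, so Corollary 3.6(b) applies. ∎

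In particular, adding the end state value to partial return is not enough. The start state value cancels whenever two segments begin at the same state, but it is the term that makes different states comparable.

#### 3.2.2 Comparisons at a single state are not enough.

**Proposition 3.10 (Comparisons across states are necessary).** For $d\ge3$ and $\varepsilon$ below an absolute constant, there is a one-step MDP with two actions in which $\varepsilon$-alignment requires:

(a) $(1/\varepsilon)^{\Omega(d)}$ queries, if these are demonstrations or regret preferences between segments with a common start state;

(b) $\Omega(d\log(1/\varepsilon))$ queries, if these are yes-or-no questions of any kind.

**Proof.** We use the standard hard instance for label queries (Dasgupta, 2004). Let $\eta=5\varepsilon$. A packing of the sphere gives $M=(1/\varepsilon)^{\Omega(d)}$ unit vectors $u_i\in\mathbb R^{d-1}$ with pairwise inner products at most $1-2\eta$. Put $w_\theta=(1,u_\theta)/\sqrt2$.

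At $s_i$, the safe action pays 0 and the risky action pays $(u_i\cdot u_\theta-1+\eta)/2$. This is $\eta/2$ if $\theta=i$ and at most $-\eta/2$ otherwise. An aligned policy therefore determines $\theta$.

A query confined to $s_i$ reveals only whether $\theta=i$, so Lemma 3.7 gives (a). With $q$ binary answers the success probability is at most $2^q/M$, which gives (b). ∎

### 3.3 The dependence on the horizon cannot be removed.

Since Theorem 3.1 is independent of the number of states, one might hope for a logarithmic dependence on $H$. But over a long horizon, the nonlinear terms in (1) can conceal even a single unknown number.

**Theorem 3.11 (Long horizons require many preferences).** For every $M\ge2$, there is an undiscounted MDP with $d=2$, $|A|=2$ and $H=M^3$ in which $\frac1{5M}$-alignment requires at least $M/4-1$ noiseless regret preferences between single transitions.

**Proof.** Let $\theta\in\{0,\dots,M-1\}$. All rewards will be affine in $\theta$, and we rescale them at the end. Write $P_j=\max(\theta-j,0)$ and $I_i=\mathbf 1[\theta=i]$. Then
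$$P_{i-1}-2P_i+P_{i+1}=I_i.\tag{6}$$
The MDP runs chip-firing on a line (Björner et al., 1991) in reverse.

*States.* A configuration $\nu$ is a multiset of chips at positions $1,\dots,M$. Its *top* $t$ is the highest occupied position. A *hole* is an empty position below the top. Its *energy* is the sum of the squared positions of its chips.

The states are the configurations of energy at most $M^3$ with at most one hole, subject to one condition: if $i$ is a hole, then $i+1$ is the top or holds at least two chips. The empty configuration is terminal. The *pivot* $i$ of a state is its hole if it has one, and $t-1$ otherwise.

*Actions.* The action *drop* removes one top chip and pays 0. The action *merge* replaces one chip at $i-1$ and one at $i+1$ by two chips at $i$. Chips at positions $0$ and $-1$ are not stored and are accounted for by the reward. Thus merging pays $2P_0-P_{-1}=\theta-1$ if $i=0$, pays $-P_0=-\theta$ if $i=1$, and pays 0 otherwise.

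The stored chips needed for a merge are always present. A merge empties position $i+1$ only when it is the top. So afterwards the only possible hole is $i-1$, with at least two chips directly above it. A drop creates no hole and preserves the condition on any remaining hole. Both actions lower the energy. Hence both lead to valid states, and $H=M^3$ is a valid horizon.

*Values.* Let $\Phi(\nu)=\sum_{j\in\nu}P_j$. We show by induction on energy that $V^*=\Phi$. By (6) and the inductive hypothesis,
$$Q^*(\nu,\text{merge})=\Phi(\nu)-I_i,\qquad Q^*(\nu,\text{drop})=\Phi(\nu)-P_t.$$
Since $t>i$, we have $P_t=0$ whenever $I_i=1$. So the larger of these two values is $\Phi(\nu)$.

*Removing ties.* Ties between the two actions would leak information. For small $\eta>0$, we modify the MDP so that at every state
$$Q^*(\nu,\text{merge})-Q^*(\nu,\text{drop})=c_\nu\big(P_t-I_i+\eta(M+1-t)\big),\tag{7}$$
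where $c_\nu\le1$ does not depend on $\theta$. All transitions will still lower the energy. As $\eta\to0$, the MDP will converge to the original and $c_\nu\to1$.

Proceed in order of energy. Let $\mathcal V$ be the space of functions of $\theta$ spanned by $1$, $\theta$ and the pivot indicators of the states with lower energy than $\nu$. At each such state, $V^*-Q^*(\cdot,\text{merge})$ is a nonzero multiple of the pivot indicator. By induction, $\mathcal V$ is therefore also spanned by $1$, $\theta$ and the optimal values at these states. This is true both before and after they are modified. In particular $P_t-I_i\in\mathcal V$.

Evaluate the original actions at $\nu$ using the modified lower states, and subtract their difference in value from $P_t-I_i+\eta(M+1-t)$. The result lies in $\mathcal V$ and tends to 0 with $\eta$. A basis of $\mathcal V$ chosen from $1$, $\theta$ and the original values remains a basis after a small modification. So the result can be written as
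$$\ell(\theta)+\sum_ja_jV^*(\nu_j),$$
where $\ell$ is affine, the $\nu_j$ have lower energy, and all coefficients tend to 0.

Set $c_\nu=1/(1+\sum_j|a_j|)$ and change the actions at $\nu$ as follows.

- Each action goes to its original successor with probability $c_\nu$.
- Merge goes to $\nu_j$ with probability $c_\nu\max(a_j,0)$, and drop does so with probability $c_\nu\max(-a_j,0)$.
- Each action terminates with the remaining probability.
- Merge pays $c_\nu$ times the sum of $\ell$ and its original reward.

This establishes (7). Fix $\eta$ so small that every state has $c_\nu>M/(M+1)$ and $c_\nu(1-\eta M)>4/5$.

*Queries reveal little.* If $\theta$ is not the pivot of $\nu$, merge has regret 0 and drop has regret $c_\nu(P_t+\eta(M+1-t))>0$. For $t<t'$,
$$P_t+\eta(M+1-t)\ge\big(1+\tfrac1M\big)\big(P_{t'}+\eta(M+1-t')\big).$$
So drops with different tops are strictly ordered by their tops. Drops with equal tops are ordered by $c_\nu$. The outcome of a comparison, including a tie, is thus fixed unless $\theta$ is one of the two pivots involved.

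*Alignment nearly determines $\theta$.* Consider the state with one chip at each of $1,\dots,\theta+1$. Under $\theta$, dropping is better there by more than $4/5$. Under any $\theta'\ge\theta+2$, merging is better by more than $4/5$.

Take $w_\theta=(\theta,1)/M$ and divide all rewards by $2M$. For small $\eta$, the features and weights then have norm at most 1. The gaps above exceed $2/(5M)$, so each policy is $\frac1{5M}$-aligned for at most two values of $\theta$. Apply Lemma 3.7 with $c=2$. ∎

## 4 Conclusion

Identifying a reward function from regret preferences does not require exhaustive data. A polynomial-time learner can align every state using a number of preferences that is polynomial in the number of features, the number of actions, the horizon and the number of digits of accuracy. No other logistic-linear model permits this, and neither do demonstrations.

The proofs also suggest how preferences might be elicited. The exponential gain comes from comparing mistakes made in different situations, and it depends on the annotator subtracting the full value of the start state. The weights that Knox et al. fitted to their subjects, about $(-0.53,1,0.94)$, depart from regret mainly in that term. Training annotators to correct for the starting situation is therefore a natural target for experiments.

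## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- K. Amin, N. Jiang and S. Singh. Repeated inverse reinforcement learning. *NeurIPS*, 2017.
- A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- A. Björner, L. Lovász and P. Shor. Chip-firing games on graphs. *European Journal of Combinatorics*, 1991.
- D. S. Brown, J. Schneider, A. Dragan and S. Niekum. Value alignment verification. *ICML*, 2021.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- J. Hejna et al. Contrastive preference learning: Learning from human feedback without RL. arXiv:2310.13639, 2023.
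- D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- W. B. Knox, S. Hatgis-Kessell, S. Booth, S. Niekum, P. Stone and A. Allievi. Models of human preference for learning reward functions. arXiv:2206.02231, 2022.
- H. Marklund and B. Van Roy. Choice between partial trajectories: Disentangling goals from beliefs. arXiv:2410.22690, 2024.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu. Contextual bandits and imitation learning with preference-based active queries. *NeurIPS*, 2023.
- P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
- W. Zhan, M. Uehara, W. Sun and J. D. Lee. Provable reward-agnostic preference-based reinforcement learning. arXiv:2305.18505, 2023.
- B. Zhu, J. Jiao and M. I. Jordan. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

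## Appendix A Limitations

**The learner.** The algorithm knows the transitions and features and may query segments from any state. Its running time, unlike its number of queries, grows with $|S|$. The results do not cover a fixed preference dataset. We do not know the optimal exponents of $d$ and $H$, or whether the factors $|A|$ and $|A|^{n-1}$ are needed.

**The separation.** Corollary 3.9 concerns noiseless preferences, and hence any method that must work without extracting information from noise. A known Boltzmann link reveals numerical score differences under other models too. We claim no exponential separation at a fixed, known temperature.

**The annotator.** The annotator must judge regret to a relative accuracy of $1/\tilde O(d)$, which is demanding. Some requirement of this kind is unavoidable. In the construction of Proposition 3.10, take $\eta=1/2$ and $\exp(\Omega(\omega^2d))$ unit vectors with $|u_i\cdot u_j|\le\omega/8$ for $i\ne j$, where $\omega\le1$. Away from $s_\theta$, the regrets of all risky actions are within a factor $1+\omega$ of one another. An $(\omega,0)$-accurate annotator may therefore rank them in a fixed order. By Lemma 3.7, a constant $\omega$ forces exponentially many queries in $d$, even for constant $\varepsilon$.
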